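# Beating $m/\epsilon^2$ for Approximate Minimum Degree Orderings of Graphs with Large Average Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fahrbach, Miller, Peng, Sawlani, Wang and Xu showed how to compute a $(1+\epsilon)$-approximate greedy minimum degree ordering of an $n\times n$ symmetric positive definite matrix with $m$ nonzeros in $O(m\epsilon^{-2}\log^5 n)$ time. We give a randomized algorithm that is never asymptotically slower, and that is polynomially faster whenever both $m/n$ and $1/\epsilon$ are polynomially large in $n$. Up to logarithmic factors and a factor $\epsilon^{-\delta}$ for any fixed $\delta>0$, it runs in time $m/\epsilon+n/\epsilon^{7.25}$ using published bounds on rectangular matrix multiplication, and in time $m/\epsilon+n/\epsilon^{5}$ using bounds from 2026 preprints. When $m=O(n)$, the dependence on $1/\epsilon$ remains quadratic.

The cliques around a vertex of small fill degree all lie in a small set, so their sketches can be propagated together by one dense matrix product. We schedule the pivots so that few cliques ever need to be propagated, and so that the schedule is independent of the sketches.

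## 1 Introduction

Estimating the size of a union by sampling typically takes about $\epsilon^{-2}$ samples. Graph algorithms built on this primitive, such as Cohen's size-estimation framework [Coh97], send the samples across every edge and pay this price $m$ times. We show that the price can be shared among many edges in the minimum degree heuristic for sparse Gaussian elimination.

This heuristic repeatedly selects a vertex of smallest degree, turns its neighborhood into a clique, and deletes it. An exact ordering can be found in $O(nm)$ time, and the strong exponential time hypothesis (SETH) rules out $O(m^{2-c})$ time for every $c>0$ [CFF21]. Fahrbach et al. [FMP+18] allowed each pivot to exceed the minimum degree by a factor $1+\epsilon$, and their main theorem computes such an ordering in $O(m\epsilon^{-2}\log^5 n)$ time. We know of no later bound in the literature that improves the factor $m\epsilon^{-2}$, apart from the exact algorithms when $\epsilon<n^{-1/2}$.

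**Main Results.** Let $\omega(1,1,\kappa)$ be the exponent of multiplying an $r\times r$ matrix by an $r\times r^\kappa$ matrix in characteristic zero, and let $\omega=\omega(1,1,1)$.

**Theorem 1.1.** *Fix $0<\kappa\le1$ and $\omega(1,1,\kappa)<\beta\le 2+\kappa$, and let $s=2+\kappa-\beta$. There is a randomized algorithm that takes $\epsilon\in(0,1]$ and the nonzero pattern of an $n\times n$ symmetric positive definite matrix with $m$ nonzeros, and with high probability outputs a $(1+\epsilon)$-approximate greedy minimum degree ordering in time*
$$
O\!\left(\frac{m}{g\,\epsilon^{2}}\log^4 n\,\log\frac2\epsilon\right),
\qquad\text{where}\quad g=\min\left\{(m/n)^{s/2},\ \epsilon^{-s/\kappa}\right\}.
$$

Since $g\ge1$ and one may assume $\epsilon\ge1/n$, this is never worse than the bound of [FMP+18]. The table lists four instances. It omits logarithmic factors and a factor $\epsilon^{-\delta}$, for an arbitrarily small fixed $\delta>0$. The last two rows rely on 2026 preprints.

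| Matrix multiplication bound | Running time |
|---|---|
| $\omega\le2.372$ [VXXZ24] | $m\epsilon^{-1.372}+m^{0.686}n^{0.314}\epsilon^{-2}$ |
| $\omega(1,1,0.32)=2$ [VXXZ24] | $m\epsilon^{-1}+m^{0.84}n^{0.16}\epsilon^{-2}$ |
| $\omega\le9/4$ [Ope26] | $m\epsilon^{-5/4}+m^{5/8}n^{3/8}\epsilon^{-2}$ |
| $\omega(1,1,1/2)=2$ [Uzn26, ABZ26] | $m\epsilon^{-1}+m^{3/4}n^{1/4}\epsilon^{-2}$ |

By the weighted AM–GM inequality, the second row is $O(m/\epsilon+n/\epsilon^{7.25})$ and the fourth is $O(m/\epsilon+n/\epsilon^5)$. For the densest inputs, a variant almost removes $\epsilon$ from the first term. We write $\tilde O$ to hide powers of $\log n$.

**Theorem 1.2.** *Fix $\delta>0$ and $0<\kappa\le1$ with $\omega(1,1,\kappa)=2$. With high probability, an ordering as in Theorem 1.1 can be computed in time $\tilde O(n^2\epsilon^{-\delta}+n\epsilon^{-2-2/\kappa})$.*

With $\kappa=1/2$ from the preprints, this is $O(n^{2+\delta})$ for all $\epsilon\ge n^{-1/6}$.

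If $m=O(n)$ or $\epsilon$ is constant, Theorem 1.1 saves at most a logarithmic factor. Setting $\epsilon=1/n$ in the lower bound of [CFF21] shows that, under randomized SETH, no algorithm takes $\tilde O(m\epsilon^{-1+c})$ time on all inputs. This does not prove our bounds optimal, and we leave open whether $\epsilon^{-2}$ can be beaten when $m=O(n)$.

**Techniques.** We replace continuous maintenance of degrees by comparisons of single degrees with thresholds. The comparisons are arranged in *bursts*, each of which works inside one evolving clique. A comparison is answered from a random sample of the vertices, and samples are propagated lazily by matrix products. To keep the pivots independent of the samples, we adapt the exponential perturbations of [FMP+18].

**Organization.** Section 2 fixes notation and discusses earlier work, and Section 3 outlines the argument. Section 4 gives the pivot schedule. Section 5 answers its comparisons by sampling and proves Theorem 1.1, assuming a data structure. Section 6 builds that data structure and proves Theorem 1.2.

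## 2 Preliminaries

We use a word RAM with $\Theta(\log n)$-bit words and random words. High probability means probability at least $1-n^{-c}$ for any prescribed constant $c$. Throughout, $L=\Theta(\log n)$ is a power of two with a sufficiently large hidden constant.

### 2.1 Fill Graphs and Clique Covers

Let $G=(V,E)$ be the graph of off-diagonal nonzeros, so that $m=n+2|E|\ge n$. *Pivoting* a vertex makes its neighbors pairwise adjacent and deletes it. The resulting graph on the remaining vertices is the *fill graph*. We write $N[u]$ for the closed neighborhood of $u$ in the current fill graph, and $d(u)=|N[u]|$ for its *1-degree*.

Pivoting $z$ *touches* the other vertices of $N[z]$. For a touched vertex $u$, the set $N[u]$ becomes $(N[u]\cup N[z])\setminus\{z\}$. All other neighborhoods are unchanged. Thus a pivot lowers each 1-degree by at most one, and it never removes an edge between two remaining vertices.

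We use the classical representation by cliques [GL89], in which $N[u]$ is the union of the cliques containing $u$. The *initial* cliques are the singletons and the edges of $G$. Pivoting $z$ replaces the cliques containing $z$ by $N[z]\setminus\{z\}$. The *weight* of a family of cliques is the sum of their sizes. The total weight starts at $m$ and never increases.

### 2.2 Approximate Orderings

**Definition 2.1** ([FMP+18]). An elimination ordering is a *$(1+\epsilon)$-approximate greedy minimum degree ordering* if the degree of each pivot is at most $1+\epsilon$ times the minimum degree of the fill graph at that step.

For $\epsilon\le1/n$ such an ordering is exact, so we may assume $\epsilon\ge1/n$. We will guarantee $d(u)\le(1+6\epsilon)d^*$ for each pivot $u$, where $d^*$ is the current minimum 1-degree and $\epsilon\le1/64$. If $d^*=1$, this forces $d(u)=1$. Otherwise it gives $d(u)-1\le(1+12\epsilon)(d^*-1)$. The guarantee therefore suffices after dividing $\epsilon$ by a constant. From now on, $\epsilon$ is a power of two in $[1/(128n),1/64]$.

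### 2.3 Matrix Products and Tail Bounds

Let $\kappa,\beta,s$ be as in Theorem 1.1, and note that $0\le s\le\kappa\le1$. Recursing on a fixed bilinear algorithm over $\mathbb Q$, with denominators cleared, computes the Boolean product of an $r\times r$ matrix and an $r\times\lceil r^\kappa\rceil$ matrix in $O(r^\beta)$ word operations.

**Lemma 2.2.** *If $r\ge1$, $n_2\ge r$ and $n_3\ge r^\kappa$, then the Boolean product of an $n_1\times n_2$ matrix and an $n_2\times n_3$ matrix takes $O((n_1+r)n_2n_3r^{-s})$ time, including writing down all three matrices.*

*Proof.* Cut it into $O((n_1+r)n_2n_3/r^{2+\kappa})$ products of the above shape. ∎

Let $S$ be a sum of independent Bernoulli variables with mean $\mu$. We use two standard consequences of the Chernoff bounds, where $0<x\le M$:
$$
\Pr\big[S\notin[\mu/2-L,\ 2\mu+L]\big]\le2e^{-L/3},\tag{1}
$$
$$
\Pr\big[\,|\min(S,M)-\min(\mu,M)|>x\,\big]\le2e^{-x^2/(3M)}.\tag{2}
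$$

### 2.4 Related Works

**Minimum Degree Algorithms.** Samuelson, Kadosh and Fairbanks [SKF26] obtain the $O(nm)$ bound of [CFF21] in linear space. They build on an algorithm of Park and Park, described in [SKF26], which defers degree computations using two lower bounds: the previous bound minus one, and the size of the largest incident clique. We use both. Theorem 3.3 of [SKF26] shows that consecutive pivots are adjacent while the minimum degree is below its running maximum. Our bursts enforce an approximate form of this behavior. Postponing updates over several pivots goes back to Liu [Liu85], and measuring a neighborhood relative to one clique is central to AMD [ADD96].

**Sketching and Adaptivity.** Our estimator is a form of coordinated sampling [Coh97]. The use of a smaller sample for a small difference is familiar from difference estimators [WZ21]. Two ideas in Section 5 come from [FMP+18], who build on [MPX13]. One is to define the pivots by external randomness, so that sketches only filter candidates. The other is to use memorylessness to charge the verification of a candidate to its elimination.

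**Fast Matrix Multiplication.** Handling the sparse part of a product directly and its dense part algebraically is a standard method; see [YZ05]. Matrix multiplication has also been used to lower the dependence on $\epsilon$ for text-to-pattern Hamming distances [CJVX23].

## 3 Overview

### 3.1 Dense Products from Small Neighborhoods

To estimate 1-degrees near $D$, sample vertices at a rate of about $\epsilon^{-2}/D$ and tell every member of every clique which sampled vertices the clique contains. For cliques of size at most $D/g$, this costs about $\epsilon^{-2}/g$ per member, which we can afford.

Larger cliques wait until we ask about a vertex $u$ with $d(u)=O(D)$. If few waiting cliques contain $u$, we read their samples. If many do, then they all lie inside $N[u]$. Their incidence matrix has only $O(D)$ rows, and one matrix product delivers their samples to all of their members. These cliques then no longer wait for anyone.

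### 3.2 Limiting the Number of Cliques

Each pivot forms a new clique, and we cannot propagate all of them. Our schedule raises a degree threshold in relative steps of about $\epsilon$. Once it pivots a vertex, it stays inside the resulting clique until every member is above the threshold, and only the final clique is stored. The cliques stored at one threshold have weight $O(m)$.

The threshold doubles only after $1/\epsilon$ steps, which could cancel our gain. However, a recently stored clique either has size close to the threshold or was produced by many pivots. If one clique containing $u$ already reaches a $1-\gamma$ fraction of the threshold, then about $\gamma\epsilon^{-2}$ samples suffice to examine the rest of $N[u]$. We prove that comparisons of this kind need only $\tilde O(n/\gamma)$ estimates, and meet cliques of total weight $\tilde O(m/\gamma)$. The factors of $\gamma$ cancel.

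## 4 Scheduling Pivots in Bursts

In this section we assume that comparisons $d(u)\le\theta$ are answered exactly. The schedule is given in Figure 1, and it has the following guarantees.

**Theorem 4.1.** *For every outcome of its random draws, BurstOrdering pivots all vertices, and each pivot has 1-degree at most $1+6\epsilon$ times the current minimum. Moreover, for a fixed bound $W=\Theta(m\epsilon^{-1}\log n)$:*

1. *The cliques that are ever stored have total weight at most $W$.*
2. *There are $O(n\epsilon^{-1}\log n)$ probes.*
3. *Apart from drawing thresholds and answering comparisons, the running time is $O(W)$.*

A *rung* is a number $\sigma=2^i(1+j\epsilon)$ with integers $i\ge0$ and $0\le j<1/\epsilon$. Its *scale* is $D=2^i$, and its *step* is $h=\epsilon D\in(\epsilon\sigma/2,\epsilon\sigma]$. The next rung is $\sigma^+=\sigma+h$.

Each vertex has a key $\ell(u)$, which serves as a lower bound on $d(u)$. The fill graph is represented by a family of *stored* cliques together with, during a burst, one *active* clique $X$. Pivoting $u\in X$ removes the stored cliques containing $u$, adds their members to $X$, and deletes $u$ from $X$. All unspecified choices follow a fixed deterministic rule.

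> **BurstOrdering$(G,\epsilon)$**
>
> 1. Store the initial cliques and set $\ell(u)\gets1$ for all $u$.
> 2. For each rung $\Delta$ in increasing order, while vertices remain, consider each $v\in V$ in turn. If $v$ remains and $\ell(v)<\Delta^+$, call Burst$(v,\Delta)$.
>
> **Burst$(v,\Delta)$**
>
> 1. Set $X\gets\{v\}$ and $\sigma\gets\Delta$.
> 2. While $\sigma\le\Delta$, perform a *sweep*:
>    - (a) Let $h$ be the step of $\sigma$. Set $\eta\gets h/L$ and $q\gets0$.
>    - (b) While $q<h$ and some $u\in X$ has $\ell(u)<\sigma+2h$, *probe* $u$:
>      - Draw a new $Z\in\{0,\dots,L\}$ with $\Pr[Z\ge j]=2^{-j}$ for $0\le j\le L$, and set $\theta\gets\sigma+3h+Z\eta$.
>      - If $d(u)\le\theta$, pivot $u$ and increment $q$. Otherwise set $\ell(u)\gets\sigma+3h$.
>    - (c) Set $\ell(u)\gets\max(\ell(u)-q,1)$ for all $u\in X$.
>    - (d) If $q<h$, set $\sigma\gets\sigma^+$. Otherwise set $\sigma$ to the largest rung that is at most $\max(\sigma-q,1)$.
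> 3. If some vertex was pivoted, store $X$.

*Figure 1: The pivot schedule.*

We call $\Delta$ the *level*. A sweep is *complete* if it ends with $q<h$, and *interrupted* otherwise. Every probe has $\theta\le\sigma+4h\le3D$.

The first probe of a burst is its *opening* probe. If it does not pivot $v$, the burst ends at once. Otherwise the burst is *productive*, and the clique $C$ that it stores is *created*. We write $\Delta_C$ for the level of that burst and $Q_C$ for its number of pivots. Note that $\sum_C Q_C\le n$, so there are at most $n$ created cliques.

### 4.1 Correctness and Bookkeeping

**Lemma 4.2.** *Between the bursts of level $\Delta$, every remaining $u$ satisfies $\Delta\le\ell(u)\le d(u)$. During step (b), every remaining $u$ satisfies $\ell(u)\ge\sigma$ and $d(u)\ge\ell(u)-q$. When a burst ends, all members of $X$ have keys at least $\Delta^+$, and the keys of the other remaining vertices are unchanged.*

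*Proof.* Suppose $\Delta\le\ell(u)\le d(u)$ for all remaining $u$ when a burst begins, as is true initially. Touched vertices join $X$, and vertices leave $X$ only when pivoted. So a remaining vertex outside $X$ has the same key and 1-degree as at the start of the burst. In particular, its key is at least $\Delta\ge\sigma$.

Suppose a sweep starts with $\sigma\le\ell(u)\le d(u)$ for all remaining $u$. In step (b), keys only increase, each new key is below the current 1-degree, and each pivot lowers 1-degrees by at most one. This gives the second claim, and step (c) restores $\ell(u)\le d(u)$.

After a complete sweep, the keys in $X$ are at least $\sigma+2h-q>\sigma^+$. After an interrupted sweep, they are at least $\max(\sigma-q,1)$. In both cases they are at least the new value of $\sigma$, so the induction over sweeps continues. The last sweep is complete and has $\sigma=\Delta$, which gives the third claim.

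Finally, after its turn in level $\Delta$, a remaining vertex has key at least $\Delta^+$, and it has such a key again after each later burst. This establishes the first claim for the next level. ∎

Every burst terminates, since a sweep probes each vertex at most once and every sweep without a pivot raises $\sigma$. By Lemma 4.2, all levels are at most $n$, so there are $O(\epsilon^{-1}\log n)$ of them. Since $q<h$ at each probe, the lemma also gives
$$
d(u)>(1-\epsilon)\sigma\quad\text{for every remaining $u$, at every probe.}\tag{3}
$$

**Lemma 4.3.** *Consider a burst at level $\Delta$ with $Q$ pivots.*

1. *Throughout each sweep, $|X|\le2\sigma$.*
2. *The increases of $\sigma$ before the last sweep add up to at most $2Q$. The sum of $\sigma$ over all sweeps is at most $\Delta+6Q/\epsilon$.*
3. *If the burst creates $C$, then $\Delta-Q\le|C|\le2\Delta$.*

*Proof.* Before the first pivot, $|X|=1$. Afterwards, let $\sigma_0$ and $h_0$ be the rung and step at the latest pivot, so that $|X|\le\sigma_0+4h_0-1$. That sweep has fewer than $h_0+1$ pivots, and sweeps without pivots raise the rung. Hence $\sigma>\sigma_0-2h_0-1$. This implies both $|X|<\sigma+6h_0$ and $(1-2\epsilon)\sigma_0<2\sigma$. Thus $\sigma_0\le3\sigma$ and $|X|\le(1+18\epsilon)\sigma\le2\sigma$.

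An interrupted sweep lowers $\sigma$ by at most $q+h\le2q$. The first and last sweeps both have $\sigma=\Delta$, so the increases between them total at most $2Q$. These increases are the steps of the complete sweeps other than the last. The steps of the interrupted sweeps total at most $Q$. Part 2 now follows from $\sigma\le2h/\epsilon$.

The opening pivot $v$ has $d(v)\ge\Delta$, and $C$ contains all of $N[v]$ except for pivots. This gives the lower bound in part 3. The upper bound follows from part 1. ∎

**Lemma 4.4.** *Level $\Delta$ has at most $m/\Delta$ productive bursts.*

*Proof.* Let $v$ open a productive burst. Since $\ell(v)<\Delta^+$, Lemma 4.2 shows that $v$ belongs to no clique created earlier in this level. So all stored cliques containing $v$ were present when the level began. Their weight is at least $d(v)\ge\Delta$, and the burst removes them. The level began with weight at most $m$. ∎

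*Proof of Theorem 4.1.* By (3), each pivot is within a factor $(1+4\epsilon)/(1-\epsilon)\le1+6\epsilon$ of the minimum. By Lemmas 4.3 and 4.4, each level creates weight at most $2m$, which proves part 1.

For part 2, let $\Phi=\sum_{u\in V}\ln\ell(u)$, where pivoted vertices keep their last keys. Then $0\le\Phi\le n\ln n$. A probe that does not pivot raises $\Phi$ by at least $\ln\frac{\sigma+3h}{\sigma+2h}\ge\epsilon/4$.

Step (c) lowers the term of each $u\in X$ by at most $4q/\sigma$. Indeed, if $\sigma\ge4$, then $q<h+1\le\sigma/2$, so the key stays at least $\sigma/2$. If $\sigma<4$, then the loss is at most $q$ because keys stay at least one. As $|X|\le2\sigma$, a sweep loses at most $8q$, and the total loss is at most $8n$. Part 2 follows.

For part 3, keep $X$ as a list with a membership array, and keep doubly linked lists of the stored cliques at each vertex. Let $w(u)$ be the weight of the stored cliques containing $u$. Pivoting $u$ takes $O(w(u))$ time, and each stored clique is removed once, so
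$$
\sum_{\text{pivots }u}w(u)\le W.\tag{4}
$$
A sweep examines each member of $X$ at most once, using a queue to which new members are appended. This takes $O(\sigma+q)$ time. By Lemmas 4.3 and 4.4, the sweeps of all productive bursts take $O(W)$ time. The remaining work is $O(n)$ per level. ∎

### 4.2 Classifying Probes

For a probe of $u$, let $B$ be a largest clique containing $u$ among the stored cliques and $X$. If $|B|>\sigma+4h$, then $d(u)>\theta$, and we call the probe *trivial*.

**Definition 4.5.** Let $\gamma_0=16\epsilon$. A nontrivial probe of $u$ has *type* $(D,\gamma)$, where $D$ is the scale of $\sigma$, and $\gamma$ is the least power of two such that $\gamma\ge\gamma_0$ and $\sigma-|B|\le\gamma D$. The probe is *fresh* unless $u$ had an earlier probe of the same type and has not been touched since. A created clique is *visible* to a type if, at some probe of that type, it is stored and contains the probed vertex.

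Since $\gamma\le2$ and $D\le n$, there are $O(\log n\log(1/\epsilon))$ types. For a type with $\gamma>\gamma_0$, write $a=\gamma D/4$. This is a power of two, and $a\ge8h$. By the minimality of $\gamma$, at every probe of this type,
$$
\text{each stored or active clique containing $u$ has size less than }\sigma-2a<2D.\tag{5}
$$

**Lemma 4.6.** *The sum of $\gamma$ over all fresh probes is $O(n\log n\log(1/\epsilon))$.*

*Proof.* By Theorem 4.1, the probes with $\gamma=\gamma_0$ contribute $O(n\log n)$. It remains to show that each type with $\gamma>\gamma_0$ has $O(n/\gamma)$ fresh probes.

*Probes that do not open a burst.* Group these by the latest preceding pivot $z$, which lies in the same burst. Within a group, $X$ is fixed and no vertex is touched. By (5), a group has fewer than $2D$ fresh probes of our type. We claim that at most $2n/a$ groups contain one. This is immediate if $a\le2$.

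Suppose $a>2$. Let $\sigma_z$ be the rung when $z$ was pivoted, and let $\sigma$ be the rung at a probe of our type in its group. By (3) and (5),
$$
(1-\epsilon)\sigma_z<d(z)=|X|+1<\sigma-2a+1<2D.
$$
Since $1/(1-\epsilon)\le1+2\epsilon$, we get $\sigma_z<\sigma-2a+1+4h\le\sigma-a$. So the rung rises by at least $a$ between $z$ and this probe. These time intervals are disjoint for different groups. By Lemma 4.3, a burst with $Q$ pivots contains at most $2Q/a$ of them, which proves the claim. The number of probes is at most $4Dn/a=O(n/\gamma)$.

*Opening probes.* These have $\sigma=\Delta\in[D,2D)$. Set aside the first fresh opening probe of our type at each vertex, which accounts for at most $n$ probes. Consider a later one, $P$, at vertex $u$ and level $\Delta$. Let $P'$ be the preceding one at $u$.

Since $P$ is fresh, some burst after $P'$ touched $u$. Let $C$ be the clique created by the last such burst before $P$. It contains $u$. It is still stored at $P$, because removing it would touch $u$. Thus $|C|<\Delta-2a$ by (5).

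- If $Q_C\ge a$, charge $P$ to the pair $(C,u)$. By freshness, each pair is charged at most once. At most $n/a$ cliques are involved, each of size less than $2D$, so there are $O(n/\gamma)$ charges.
- If $Q_C<a$, then $\Delta_C\le|C|+Q_C<\Delta-a$ by Lemma 4.3. The level of $P'$ is at most $\Delta_C$, so the level rose by more than $a$ from $P'$ to $P$. This happens at most $D/a=4/\gamma$ times for each $u$. ∎

**Lemma 4.7.** *Among the cliques visible to type $(D,\gamma)$, those of size at most $D/2$ have weight at most $2m$. The number of the others is $O(m/(\gamma D))$.*

*Proof.* Let $C$ be visible at a probe with rung $\sigma$. Then $|C|\le3D$, and the level of the probe is at least $\sigma\ge D$. If $x$ is a rung with $\Delta_C<x\le\sigma$, then $C$ was stored when level $x$ began. The cliques stored at that moment have weight at most $m$.

Taking $x=D$, the visible cliques with $\Delta_C<D$ have weight at most $m$, so at most $2m/D$ of them are larger than $D/2$. Assume from now on that $\Delta_C\ge D$.

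If $|C|\le D/2$, then $Q_C\ge\Delta_C-|C|\ge|C|$. These cliques have weight at most $n\le m$, which proves the first claim.

Next let $|C|>D/2$ and $\gamma=\gamma_0$. If $\Delta_C\ge4D$, then $Q_C\ge D$, which holds for at most $n/D$ cliques. The interval $[D,4D)$ has $2/\epsilon$ levels, and each creates at most $m/D$ cliques by Lemma 4.4. The total is $O(m/(\gamma_0D))$.

Finally, let $|C|>D/2$ and $\gamma>\gamma_0$. At most $n/a$ cliques have $Q_C\ge a$. For the others, (5) gives $\Delta_C\le|C|+Q_C<\sigma-a$. So $(\Delta_C,\sigma]$ contains a multiple $x$ of $a$. This $x$ lies in $(D,2D)$, and it is a rung because $a$ is a multiple of $h$. There are at most $4/\gamma$ choices of $x$, and each accounts for at most $2m/D$ cliques. ∎

## 5 Answering Probes by Sampling

We now implement the comparisons and prove Theorem 1.1. Let $K=L^3/\epsilon^2$. At the start, we draw a *coarse* sample $R_D\subseteq V$ for each scale and a *fine* sample $R_{D,\gamma}\subseteq V$ for each type. Vertices are included independently, with respective probabilities
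$$
p_D=\min(1,L/D)\qquad\text{and}\qquad p_{D,\gamma}=\min(1,\gamma K/D).
$$
A fresh probe of $u$ *passes the filter* if $|R_D\cap N[u]|\le8p_DD$. Its *estimate* is
$$
\hat d=|B|+\frac{|R_{D,\gamma}\cap(N[u]\setminus B)|}{p_{D,\gamma}}.
$$

> **Compare$(u,\theta)$**
>
> 1. If the probe is trivial, return *no*. Otherwise let $(D,\gamma)$ be its type.
> 2. If the probe is fresh, set $\texttt{saved}[u,D,\gamma]$ to $\hat d$ if it passes the filter, and to $\infty$ if it does not.
> 3. If $\texttt{saved}[u,D,\gamma]>\theta+\eta$, return *no*.
> 4. Compute $d(u)$ exactly, and return whether $d(u)\le\theta$.

*Figure 2: Deciding whether $d(u)\le\theta$.*

Step 4 takes $O(w(u))$ time. We scan the stored cliques containing $u$, count their distinct members outside $X$, and add $|X|$.

### 5.1 Separating the Pivots from the Samples

The sequence of draws $Z$ determines an execution of Figure 1 with exact comparisons, which we call the *ideal execution*. It does not depend on the samples.

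**Definition 5.1.** The samples are *good* if the following hold in the ideal execution.

- (G1) Let $R$ be any sample, with rate $p$. If $T$ is a clique that is ever stored, or is the set $N[u]$ at a probe of $u$, then $p|T|/2-L\le|R\cap T|\le2p|T|+L$.
- (G2) At every fresh probe, $|\min(\hat d,H)-\min(d(u),H)|\le\eta$, where $H=|B|+3\gamma D$.

**Lemma 5.2.** *The samples are good with high probability.*

*Proof.* Fix all draws $Z$. There are then polynomially many conditions, each about a fixed set. For (G1), use (1). Condition (G2) is immediate when $p=p_{D,\gamma}$ equals one. Otherwise apply (2) to $S=|R_{D,\gamma}\cap(N[u]\setminus B)|$, with $M=3\gamma Dp$ and $x=p\eta$. The exponent is
$$
\frac{x^2}{3M}=\frac{p\eta^2}{9\gamma D}=\frac{K\epsilon^2}{9L^2}=\frac L9.
$$
A union bound finishes the proof. ∎

**Lemma 5.3.** *If the samples are good, then BurstOrdering implemented with Compare follows the ideal execution. A probe that passes the filter has $d(u)\le18D$, and a probe that reaches step 4 has $d(u)\le\theta+2\eta$.*

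*Proof.* By induction, assume that all earlier probes were answered correctly. Trivial probes are always answered correctly, so first consider a fresh probe.

Suppose $p_D<1$, so that $p_DD=L$. By (G1), $d(u)\le3D$ implies $|R_D\cap N[u]|\le7L$, and $|R_D\cap N[u]|\le8L$ implies $d(u)\le18D$. Hence a probe that fails the filter has $d(u)>3D\ge\theta$, and one that passes has $d(u)\le18D$. Both conclusions are immediate when $p_D=1$.

For a probe that passes, $\gamma D\ge16h$ gives
$$
\theta+2\eta\le\sigma+6h\le|B|+\gamma D+6h<H.
$$
By (G2), $d(u)\le\theta$ therefore implies $\hat d\le\theta+\eta$, and $\hat d\le\theta+\eta$ implies $d(u)\le\theta+2\eta$. So step 3 never errs, and step 4 is reached only as claimed.

If the probe is not fresh, then $u$ has not been touched since the value was saved. The quantities $d(u)$, $|B|$, $H$ and $\eta$ are as they were then, so the same argument applies to the current threshold. ∎

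### 5.2 Paying for Exact Verification

Call a probe *near* if $d(u)\le\theta+2\eta$. Let $Y$ be the sum of $w(u)$ over the near probes of the ideal execution.

**Lemma 5.4.** *With high probability, $Y\le11LW$.*

*Proof.* Condition on everything before the draw of $Z$ at one probe. Let $j$ be the least nonnegative integer with $d(u)\le\sigma+3h+j\eta$. The probe pivots exactly when $Z\ge j$, and it is near only when $Z\ge j-2$. Treating $j\le L$ and $j>L$ separately gives
$$
\Pr[\text{near}]\le4\Pr[\text{pivot}]+2^{1-L}.
$$
There are polynomially many probes, and $w(u)\le m\le n^2$. By (4), conditioned on any history, the expected future contribution to $Y$ is therefore at most $4W+1\le5W$.

Split the probes into consecutive stretches, closing a stretch as soon as its contribution exceeds $10W$. Each stretch contributes at most $10W+m\le11W$. By Markov's inequality, each closes with conditional probability at most $1/2$. So with probability at least $1-2^{-L}$, fewer than $L$ stretches close. ∎

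### 5.3 Analysis of the Algorithm

The last ingredient is the following data structure, which we construct in Section 6.

**Theorem 5.5.** *If the samples are good, then steps 1–3 of all calls to Compare can be performed online in total time $O(mKg^{-1}\log n\log(1/\epsilon))$.*

*Proof of Theorem 1.1.* With high probability, the conclusions of Lemmas 5.2 and 5.4 both hold. By Lemma 5.3, the algorithm then follows the ideal execution. Its ordering is correct by Theorem 4.1 and Section 2.2.

The schedule, the draws $Z$, and the exact verifications take $O(LW)=O(m\epsilon^{-1}\log^2n)$ time. Since $g\le1/\epsilon$, this is dominated by the bound of Theorem 5.5. Substituting $K=\Theta(\epsilon^{-2}\log^3n)$ gives the stated time. ∎

## 6 Maintaining Sampled Neighborhoods Under Pivots

This section proves Theorem 5.5, so we assume that the samples are good. Set
$$
t=m/n,\qquad \rho=\min(t,\epsilon^{-2/\kappa}),\qquad \lambda=t/g.
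$$
Then $g=\rho^{s/2}$. Since $s\le\kappa\le1$, we have $g\le\min(\sqrt t,1/\epsilon)$, and hence $\lambda\ge\sqrt t\ge\sqrt\rho\ge1$.

### 6.1 Lazy Propagation

For each sample $R$, separately, we maintain the following.

- The list $C\cap R$ and its length, for each stored clique $C$ and for $C=X$.
- For each vertex $v$, an initially empty list $\texttt{known}[v]$. It may contain repetitions and pivoted vertices.
- For each vertex, doubly linked lists of the *pending* stored cliques that contain it, one for each size class defined in Section 6.2.

A clique is pending from the time it is stored until it is removed or *pushed*. To push a family $\mathcal F$ of pending cliques, we append to each list $\texttt{known}[v]$ the vertices of $R$ that share a clique of $\mathcal F$ with $v$. A single clique $C$ can be pushed *directly* in $O(|C|(1+|C\cap R|))$ time.

Edges between remaining vertices never disappear, so every remaining entry of $\texttt{known}[u]$ belongs to $N[u]$. At a probe of $u$, we thus have
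$$
R\cap N[u]=\{\text{remaining entries of }\texttt{known}[u]\}\ \cup\ (R\cap X)\ \cup\bigcup_{\text{pending }C\ni u}(R\cap C).\tag{6}
$$
Whenever we scan $\texttt{known}[u]$, we use a marker array to delete its repetitions, and we delete its pivoted vertices. Each deletion is charged to the operation that appended the entry.

By Theorem 4.1, there are $O(W)$ changes to $X$ and to the memberships of stored cliques. So drawing a sample and maintaining its lists, apart from pushes, takes $O(W)$ time. A heap of stored cliques at each vertex provides $B$ in $O(W\log n)$ total time.

Freshness is tested with timestamps. Once a burst has pivoted, every member of $X$ was last touched by the latest pivot. We record that time at the members of $X$ when the burst ends.

**Lemma 6.1.** *All filters can be evaluated in $O(WL\log n)$ total time.*

*Proof.* At a fresh probe of $u$ with scale $D$, directly push all cliques containing $u$ that are pending for $R_D$. They have size at most $3D$, so each contains at most $7L$ sampled vertices by (G1). A clique is pushed at most once for $R_D$, so these pushes cost $O(WL)$ per scale.

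Then enumerate (6), stopping as soon as more than $8p_DD$ distinct vertices have appeared. Since $p_DD\le L$, this takes $O(L)$ time per probe, apart from deletions already paid for. ∎

### 6.2 Pushing Cliques in Batches

Fix a type $(D,\gamma)$, and let $R=R_{D,\gamma}$ and $p=p_{D,\gamma}$. A created clique is *big* if $|C|>D/2$, and *medium* if $D/g<|C|\le D/2$. All other cliques, including the initial ones, are *small*. For each fresh probe that passes the filter, we run the routine in Figure 3. Its output and the stored value $|R\cap B|$ determine $\hat d$.

> **ListSample$(u)$**
>
> 1. Directly push every pending small clique containing $u$.
> 2. While the pending medium cliques containing $u$ have weight at least $\lambda D$, collect them one at a time until their weight first reaches $\lambda D$, and push this batch.
> 3. While at least $\lceil\lambda\rceil$ pending big cliques contain $u$, push a batch of $\lceil\lambda\rceil$ of them.
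> 4. Return $R\cap N[u]$, using (6).

*Figure 3: Listing the sampled neighbors of a vertex with $d(u)\le18D$.*

To push a batch $\mathcal F$, let $U$ be its union. Multiply the $U\times\mathcal F$ incidence matrix by the $\mathcal F\times(U\cap R)$ incidence matrix. The nonzeros of the Boolean product are exactly the entries to append. Every clique of the batch contains $u$, so $U\subseteq N[u]$. Lemma 5.3 and (G1) give
$$
|U|\le18D\qquad\text{and}\qquad|U\cap R|\le|N[u]\cap R|\le37\gamma K.\tag{7}
$$
These bounds use concentration only for $N[u]$. It does not matter that the choice of batch may depend on the samples.

**Lemma 6.2.** *For each type, all pushes take $O(mK/g)$ total time.*

*Proof.* Each clique is pushed at most once for $R$, and every created clique that is pushed is visible to the type.

*Small cliques.* By Lemma 4.7, the pushed small cliques have weight at most $3m$. An initial clique contains at most two sampled vertices. By (G1), a created small clique contains at most $2pD/g+L=O(K/g)$. The total cost is $O(mK/g)$.

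*Medium cliques.* Each has size greater than $D/g$, so a batch has at most $\lceil\lambda g\rceil=\lceil t\rceil$ cliques. By (7), we can pad its product to dimensions $18D\times\lceil t\rceil\times74K$. Apply Lemma 2.2 with $r=\rho$, which is allowed because $\rho\le t$ and $\rho^\kappa\le K$. Since $\rho^s=g^2$, a batch takes $O((D+t)tK/g^2)$ time.

The visible medium cliques have weight at most $2m$ by Lemma 4.7. Their weight is also at most $nD$, as at most $n$ cliques are created. Each batch uses weight at least $\lambda D$. The total cost is therefore at most a constant times
$$
\frac{\min(2m,nD)}{\lambda D}\cdot\frac{(D+t)\,tK}{g^2}\ \le\ (2m+nt)\frac Kg\ =\ \frac{3mK}{g}.
$$

*Big cliques.* Pad the product to dimensions $18D\times\lceil\lambda\rceil\times37\gamma K$. Apply Lemma 2.2 with $r=\sqrt\rho$, which is allowed because $r\le\lambda$ and $r^\kappa\le1/\epsilon\le\gamma K$. Since $r^s=g$, the cost per clique of the batch is $O((D+\lambda)\gamma K/g)$.

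The number of visible big cliques is $O(m/(\gamma D))$ by Lemma 4.7, and it is also at most $n$. Using $n\lambda\le m$ and $\gamma\le2$, the total cost is
$$
O\!\left(\Big(\frac m\gamma+n\lambda\Big)\frac{\gamma K}{g}\right)=O(mK/g).\qquad∎
$$

**Lemma 6.3.** *Apart from pushes and the deletions charged to them, a call to ListSample takes $O(\lambda\gamma K)$ time.*

*Proof.* After step 2, the pending medium cliques containing $u$ have weight less than $\lambda D$, so there are fewer than $t$ of them. By (G1), listing them and reading their samples takes $O(p\lambda D+Lt)$ time. This is $O(\lambda\gamma K)$, because $Lt=\lambda gL\le\lambda L/\epsilon\le\lambda\gamma K$.

After step 3, fewer than $\lceil\lambda\rceil$ pending big cliques contain $u$. By (7), each has $O(\gamma K)$ sampled vertices. The same bound holds for $R\cap X$ and for the entries of $\texttt{known}[u]$ that survive the scan. ∎

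*Proof of Theorem 5.5.* There are $O(\log n\log(1/\epsilon))$ types, so the pushes for fine samples meet the bound by Lemma 6.2. By Lemmas 6.3 and 4.6, the remaining work in ListSample is
$$
O\big(\lambda K\cdot n\log n\log(1/\epsilon)\big)=O\big(mKg^{-1}\log n\log(1/\epsilon)\big).
$$
The bookkeeping and filters of Section 6.1 take $O(W\log^2n)=O(m\epsilon^{-1}\log^3n)$ time. This is $O(mK/g)$, since $g\le1/\epsilon$. ∎

### 6.3 Dense Inputs

*Proof of Theorem 1.2.* There are at most $n$ productive bursts. Each has level at most $n$ and creates a clique of size at most $n$. The proof of Theorem 4.1 therefore also works with $W=\Theta(n^2+n\epsilon^{-1}\log n)$. With this value, everything outside ListSample takes $\tilde O(W)$ time with high probability.

In ListSample, treat every created clique as big, and use batches of $r=\lceil\epsilon^{-2/\kappa}\rceil$ cliques. Pushing the initial cliques costs $O(m)$ per type. Each type has at most $n/r$ batches, and it has none if $r>n$. Apply Lemma 2.2 with $\beta=2+\zeta$ for a small fixed $\zeta>0$. The batches of one type cost
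$$
O\!\left(\frac nr\cdot n\,r\,K\,r^{\zeta-\kappa}\right)=\tilde O(n^2r^\zeta),
$$
which is $\tilde O(n^2\epsilon^{-\delta})$ when $\zeta\le\kappa\min(\delta,1)/2$. As in Lemma 6.3, the rest of a call takes $O(r\gamma K)$ time. By Lemma 4.6, these costs total $\tilde O(nrK)=\tilde O(n\epsilon^{-2-2/\kappa})$. ∎
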